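\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\add}{\mathrm{add}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cd}{cd}
\DeclareMathOperator{\sign}{sign}

\title{Adversarial Bayes Risk and the Exact Price of Linearity\\ in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

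\begin{abstract}
The theory of adversarially robust linear regression measures success against the best linear predictor. We study the best of all predictors. For isotropic Gaussian covariates and Euclidean attacks, we find it in closed form at every attack radius: it is a staircase built from Jacobi's elliptic sine. The same construction solves $\ell_\infty$ attacks with general covariance up to an explicit radius. We then prove that, for every dimension, covariance, noise level and attack norm, the best linear predictor is strictly suboptimal but loses at most a universal factor $\mu^*\approx1.08$. This factor is attained, and it is an adversarial counterpart of the Ibragimov--Khasminskii constant. In the isotropic model, the minimax excess risk over the adversarial Bayes risk has the order of the unsquared estimation error of the coefficients, so no positive radius admits a fast rate. Finally, for many independent non-Gaussian covariates, linear predictors can lose an arbitrarily large factor, while additive predictors asymptotically lose at most the same $\mu^*$.
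\end{abstract}

\section{Introduction}\label{sec:intro}

Gaussian linear regression is a standard model for studying how test-time attacks affect learning. Xing, Zhang and Cheng \cite{xing} showed that the most robust linear predictor under an $\ell_2$ attack is a ridge shrinkage of the true coefficient vector. It equals that vector below one critical radius and vanishes above another. They built a two-stage estimator on this formula and studied its minimax properties. Javanmard, Soltanolkotabi and Hassani \cite{javanmard} computed the trade-off between standard and adversarial risk for isotropic covariates, and \cite{scetbon,dohmatob} treated general norms and covariances.

All of these works optimize over linear predictors. Without an attack this loses nothing, because the regression function is linear. With an attack, the predictor sees a corrupted input that is no longer Gaussian, and the restriction needs a justification. We therefore ask: (1) which predictor minimizes the adversarial risk in this model, and (2) how far can the linear theory be from that minimum?

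The paper answers these questions as follows.
\begin{itemize}
\item In Section \ref{sec:bayes}, we give the unique adversarial Bayes predictor in closed form for a class of problems that contains the isotropic Euclidean model at every radius. The two critical radii of the linear theory do not survive: the optimal predictor never equals the regression function and never vanishes.
\item In Section \ref{sec:lower}, we prove the main theorem. In every Gaussian linear model and for every attack norm, the ratio of the best linear risk to the adversarial Bayes risk lies in $(1,\mu^*]$, where $\mu^*$ is an explicit constant with $1.080<\mu^*<1.085$. The upper end is attained.
\item In Section \ref{sec:est}, we turn to estimation. The two-stage estimator of \cite{xing} is asymptotically within $\mu^*$ of every predictor. In the isotropic model, a nonlinear second stage closes the gap at the minimax rate, which is $\sigma\sqrt{p/n}$ at every positive radius.
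\item In Section \ref{sec:nongauss}, we take up non-Gaussian covariates, a direction left open in \cite{xing}. For independent covariates, the constant $\mu^*$ persists once linear predictors are replaced by additive ones.
\end{itemize}

For classification of two Gaussian classes, the robust Bayes rule is known and is linear \cite{bhagoji,dan,dobriban}. Affine rules are also optimal for estimation over quadratic Wasserstein balls around Gaussian laws \cite{nguyen}. Our results show that regression with a pointwise attack budget behaves differently. The appearance of a staircase in a linear Gaussian problem recalls Witsenhausen's example in control \cite{wits}. For nonlinear regression under attack, the closest works give general trade-off inequalities \cite{bahmani} and minimax rates over smoothness classes \cite{pengyang,peng}. They do not identify the optimal predictor or its exact risk.

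Two ideas in the proofs come from earlier work. The reduction to a hardest one-dimensional subproblem follows Ibragimov and Khasminskii \cite{ik} and Donoho \cite{donoho}. Their subproblem is the bounded normal mean, with a constant of about $1.25$. Ours is a different problem, and we solve it exactly. The use of weights on pairs of confusable inputs as a certificate of optimality comes from adversarial classification \cite{bhagoji,pydi,bhagoji2}.

\medskip
{\bf Notation.} The Euclidean norm is $\|\cdot\|$, and $\|\bu\|_{A}^2=\bu^\top A\bu$. The variable $Z$ is standard normal with density $\phi$, and $c_0=\E|Z|=\sqrt{2/\pi}$. For $a,b\ge0$ we put
\[
\Lambda(a,b)=\E(a|Z|+b)^2=a^2+2c_0ab+b^2 .
\]
Theta and elliptic functions follow \cite[Chapters 20 and 22]{dlmf}. A predictor is a Borel function $f:\R^p\to\R$. Its worst-case loss is universally measurable, so the risks below are well defined.

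\section{Properties of the Adversarial Bayes Risk}\label{sec:bayes}

Let
\[
y=\x^\top\theta_0+\epsilon,\qquad \x\sim N(\mathbf 0,\Sigma),\qquad \epsilon\sim N(0,\sigma^2),
\]
where $\Sigma$ is positive definite and $\epsilon$ is independent of $\x$. The attack set $\B\subset\R^p$ is compact, convex and symmetric about the origin. A ball of any norm qualifies. Write $h(\theta)=\max_{\bv\in\B}\theta^\top\bv$. As in \cite{xing}, the adversarial risk and the adversarial prediction risk are
\[
R_0(f)=\E\sup_{\bv\in\B}\big(f(\x+\bv)-\x^\top\theta_0\big)^2,\qquad
R(f)=\E\sup_{\bv\in\B}\big(f(\x+\bv)-y\big)^2 .
\]
Thus $R_0$ is the case $\sigma=0$ of $R$. Let $R_0^*,R^*$ be the infima over all predictors, and $R_0^{\lin},R^{\lin}$ the minima over linear ones. The predictor $\x\mapsto\theta^\top\x$ has risk
\begin{equation}\label{eq:linrisk}
R(\theta)=\Lambda\Big(\sqrt{\|\theta-\theta_0\|_\Sigma^2+\sigma^2},\,h(\theta)\Big).
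\end{equation}

The basic case is the \emph{scalar problem}, in which $p=1$, $\Sigma=\theta_0=1$, $\sigma=0$ and $\B=[-\tau,\tau]$. Its best linear risk is \cite[Section 2]{xing}
\begin{equation}\label{eq:ell}
\ell(\tau):=\min_{0\le c\le1}\Lambda(1-c,c\tau)=
\begin{cases}
\tau^2,&\tau\le c_0,\\[2pt]
\dfrac{\tau^2(1-c_0^2)}{\tau^2+1-2c_0\tau},&c_0\le\tau\le1/c_0,\\[8pt]
1,&\tau\ge1/c_0 .
\end{cases}
\end{equation}

To describe the nonlinear solution, let $k$ be the elliptic modulus with nome $Q=e^{-\pi^2/(2\tau^2)}$, and let $K$ be its quarter period. That is, $\sqrt k=\vartheta_2(0,Q)/\vartheta_3(0,Q)$ and $K=\frac\pi2\vartheta_3(0,Q)^2$. Define
\begin{align*}
S_\tau(z)&=\tau\sqrt k\,\sn(Kz/\tau,k),&
\zeta_\tau(z)&=\sign(S_\tau(z))\min\big\{|S_\tau(z)|,\ \mathrm{dist}(z,2\tau\mathbb Z)\big\},\\
r_\tau(t)&=\tau-\zeta_\tau(t+\tau),&
\rho(\tau)&=\E\,r_\tau(Z)^2 .
\end{align*}
The function $\zeta_\tau$ is odd and $4\tau$-periodic, with Lipschitz constant $L_\tau=\min\{1,\sqrt kK\}$ (Lemma \ref{lem:shape}). It equals $S_\tau$ when $\sqrt kK\le1$, which includes all $\tau\le1$.

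\begin{theorem}\label{thm:bayes}
Let $\bv\in\B$ satisfy $\theta_0^\top\bv>0$, and put
\[
\tau=\|\bv\|_{\Sigma^{-1}},\qquad \bw=\Sigma^{-1}\bv/\tau,\qquad a=\theta_0^\top\bv/\tau .
\]
Then $R_0^*\ge a^2\rho(\tau)$. Suppose in addition that
\begin{equation}\label{eq:cond}
\theta_0^\top(\bv-\bu)\ \ge\ aL_\tau\,|\bw^\top(\bv-\bu)|\qquad\text{for all }\bu\in\B .
\end{equation}
Then $R_0^*=a^2\rho(\tau)$, and the minimizer, unique up to null sets, is
\[
f^*(\x)=\theta_0^\top\x-a\,\zeta_\tau(\bw^\top\x).
\]
\end{theorem}

Appendix \ref{app:bayes} contains the proof. Condition (\ref{eq:cond}) can be checked for the two most common attacks.

\begin{example}[Euclidean attacks]\label{ex:l2}
Let $\Sigma=\I_p$ and $\theta_0\ne\mathbf0$, and let $\B$ be the $\ell_2$ ball of radius $\delta$. Take $\bv=\delta\theta_0/\|\theta_0\|$. Then $a\bw=\theta_0$, so (\ref{eq:cond}) holds because $L_\tau\le1$. For every $\delta>0$, therefore, $R_0^*=\|\theta_0\|^2\rho(\delta)$, and the Bayes predictor is
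\begin{equation}\label{eq:stair}
f_{\theta_0}(\x)=\theta_0^\top\x-\|\theta_0\|\,\zeta_\delta\big(\theta_0^\top\x/\|\theta_0\|\big).
\end{equation}
In particular, $\rho$ is the Bayes risk of the scalar problem, so it is nondecreasing and at most $1$. Condition (\ref{eq:cond}) holds for the same reason whenever $\theta_0$ is an eigenvector of $\Sigma$.
\end{example}

\begin{example}[$\ell_\infty$ attacks]
Let $\B=[-\delta,\delta]^p$ and $\bv=\delta\sign(\theta_0)$. Then (\ref{eq:cond}) holds if $aL_\tau|w_j|\le|\theta_{0,j}|$ for all $j$. The vector $a\bw$ does not depend on $\delta$, and $L_\tau\sim\pi e^{-\pi^2/(8\tau^2)}$ as $\tau\to0$. So for every $\Sigma$ and every $\theta_0$ without zero entries, Theorem \ref{thm:bayes} gives the Bayes predictor up to an explicit radius. If $\Sigma=\I_p$ and the nonzero entries of $\theta_0$ have equal magnitude, it does so at every radius.
\end{example}

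In Example \ref{ex:l2}, the best linear predictor is $\theta_0^\top\x$ for $\delta\le c_0$ and zero for $\delta\ge1/c_0$. The predictor (\ref{eq:stair}) is a monotone staircase at every radius. Since it is the unique optimum, optimal robustness costs some standard accuracy for every $\delta>0$.

The staircase has a simple explanation. The attacker can move $t$ and $t+2\tau$ to the same point, so their worst-case errors sum to at least $2\tau$. Along the chain $t+2\tau\mathbb Z$, the identity map splits this amount equally. The even and odd points of the chain have different Gaussian mass, and the staircase gives the smaller error to the heavier class.

\section{Sharp Lower Bound over All Predictors}\label{sec:lower}

Without (\ref{eq:cond}), or with label noise, we have no formula for the Bayes predictor. The scalar problem still controls its risk. Define
\[
\mu^*=\sup_{\tau>0}\frac{\ell(\tau)}{\rho(\tau)} .
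\]

\begin{theorem}\label{thm:main}
For every $p$, $\Sigma$, $\theta_0$, $\sigma\ge0$ and $\B$ with $h(\theta_0)>0$,
\[
R^*\ <\ R^{\lin}\ \le\ \mu^*R^* .
\]
In every dimension, the second inequality is an equality when $\Sigma=\I_p$, $\sigma=0$ and $\B$ is a Euclidean ball of a suitable radius.
\end{theorem}

For a norm ball of positive radius, $h(\theta_0)>0$ just means $\theta_0\ne\mathbf0$. The next result evaluates the constant.

\begin{proposition}\label{prop:const}
We have $\rho(\tau)\ge\tau^2(1-\Gamma(\tau))$, with equality when $\sqrt kK\le1$, where
\[
\Gamma(\tau)=\frac{4}{\vartheta_2(0,Q)\vartheta_3(0,Q)}\sum_{j\ge0}(-1)^j\frac{Q^{(j+1/2)(j+3/2)}}{1-Q^{2j+1}} .
\]
The supremum defining $\mu^*$ is attained, and $1.080<\mu^*<1.085$.
\end{proposition}

Both results are proved in Appendix \ref{app:main}. They show that a nonlinear predictor can always improve on the linear optimum, and that the improvement is always below $8\%$. In particular, the formulas and rates for the optimal linear adversarial risk in \cite{xing,scetbon,dohmatob} hold for all predictors up to this factor. Table \ref{tab:values} lists some values.

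\begin{table}[ht]
\centering
\caption{Linear and Bayes risks for $\Sigma=\I_p$, $\|\theta_0\|=1$ and an $\ell_2$ attack of radius $\delta$, from (\ref{eq:ell}) and Proposition \ref{prop:const}.}\label{tab:values}
\smallskip
\begin{tabular}{llllll}
\hline
$\delta$&0.5&0.7&0.8&0.9&1.0\\\hline
$R_0^{\lin}$&0.2500&0.4900&0.6400&0.7874&0.8989\\
$R_0^*$&0.2500&0.4836&0.6129&0.7332&0.8316\\
ratio&1.000&1.013&1.044&1.074&1.081\\\hline
\end{tabular}
\end{table}

\begin{remark}
For weak attacks the gap in $R_0$ is far smaller than $\mu^*$. Let $\bv$ maximize $\theta_0^\top\bv$ over $\B$, and let $\tau=\|\bv\|_{\Sigma^{-1}}$. Then $R_0^{\lin}\le(\theta_0^\top\bv)^2$, so Theorem \ref{thm:bayes} and Proposition \ref{prop:const} give $R_0^*\ge(1-\Gamma(\tau))R_0^{\lin}$. As $\tau\to0$, we have $\Gamma(\tau)\sim2e^{-\pi^2/(4\tau^2)}$. The gap is thus invisible to any power series expansion in the radius.
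\end{remark}

\section{Two-stage Estimation of the Bayes Predictor}\label{sec:est}

\subsection{Linear second stage}
Given first-stage estimates $\widehat\theta_0$ and $\widehat\Sigma$, the estimator of \cite{xing}, written for a general attack set, is
\[
\widehat\theta\in\arg\min_\theta\Lambda\big(\|\theta-\widehat\theta_0\|_{\widehat\Sigma},\,h(\theta)\big).
\]

\begin{corollary}\label{cor:two}
If $\kappa^{-2}\Sigma\preceq\widehat\Sigma\preceq\kappa^2\Sigma$ for some $\kappa\ge1$, then
\[
\sqrt{R_0(\widehat\theta)}\le\kappa^2\sqrt{\mu^*R_0^*}+(1+\kappa^2)\|\widehat\theta_0-\theta_0\|_\Sigma .
\]
\end{corollary}

\subsection{Nonlinear second stage and minimax rate}
Now consider Example \ref{ex:l2}. The natural second stage is the staircase $f_{\widehat\theta_0}$ from (\ref{eq:stair}), with $f_{\mathbf0}=0$. Write $R_0(f;\theta)$ for the risk when the true coefficient is $\theta$, and let
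\[
\mathcal E(f,\theta)=R_0(f;\theta)-\|\theta\|^2\rho(\delta)
\]
be the excess over the Bayes risk. For a parameter set $\Theta$, let
\[
M_n(\Theta)=\inf_{\widehat\theta_0}\sup_{\theta_0\in\Theta}\E\|\widehat\theta_0-\theta_0\|
\]
be the minimax estimation error from $n$ samples.

\begin{theorem}\label{thm:minimax}
Let $\Sigma=\I_p$, and let $\B$ be the $\ell_2$ ball of radius $\delta>0$. There is $c_\delta>0$, depending only on $\delta$, such that for all $n$, $p$, $\sigma$ and all nonempty $\Theta\subset\{\theta:a_1\le\|\theta\|\le a_2\}$ with $a_1>0$,
\[
c_\delta\,a_1M_n(\Theta)\ \le\ \inf_{\widehat f}\sup_{\theta_0\in\Theta}\E\,\mathcal E(\widehat f,\theta_0)\ \le\ 12\,a_2M_n(\Theta).
\]
The infimum is over all learning rules, with arbitrary predictors as output. The upper bound holds already for rules of the form $f_{\widehat\theta_0}$.
\end{theorem}

The proofs are in Appendix \ref{app:est}. Since $\Theta$ is arbitrary, structure such as sparsity improves the robust rate exactly as much as it improves estimation of $\theta_0$.

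\begin{example}[Dense coefficients]
Let $\Theta=\{1\le\|\theta\|\le3\}$ and $n\ge\max\{2p+2,\sigma^2p\}$. Classically $M_n(\Theta)\asymp\sigma\sqrt{p/n}$, so this is the minimax excess risk for each fixed $\delta>0$. Against the best linear predictor, the excess risk of the plug-in rule is $O(\sigma^2p/n)$ for $c_0<\delta<1/c_0$, where the linear risk is smooth at its minimizer, and it is zero for $\delta\ge1/c_0$. These faster rates are due to the linear benchmark.
\end{example}

\section{Beyond Gaussian Covariates}\label{sec:nongauss}

Let the coordinates of $\x$ be i.i.d.\ with mean $0$ and variance $1$. Assume that their density $\nu$ is smooth and positive on an open interval $I$ and zero outside it. No behavior at the ends of $I$ is required. Fix $q\in[2,\infty]$ with conjugate exponent $q'$, fix $\delta>0$, and let
\[
\B=\{\bv:\|\bv\|_q\le\delta p^{1/q-1/2}\}.
\]
At this scale the attack changes a normalized sum of the covariates by order one. Let $R_0^{\add}$ be the infimum of $R_0$ over additive predictors $f(\x)=\sum_if_i(x_i)$.

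\begin{theorem}\label{thm:add}
If $\max_i|\theta_{0,i}|=O(p^{-1/2})$, then as $p\to\infty$,
\begin{equation}\label{eq:add}
R_0^{\add}\le\mu^*R_0^*+o(1).
\end{equation}
More precisely, suppose that the numbers $\beta_i=\sqrt p\,\theta_{0,i}$ lie in a fixed finite set, each of whose values has a positive limiting frequency. Let $\beta$ have this limiting law, and let $X\sim\nu$ be independent of $\beta$. Put
\[
A=\inf_\psi\Lambda\big(\|\psi(\beta,X)-\beta X\|_{L^2},\ \delta\|\psi'(\beta,X)\|_{L^{q'}}\big),
\]
where each $\psi(\beta,\cdot)$ is smooth, has mean zero, and has derivative $\psi'(\beta,\cdot)$ compactly supported in $I$. Then
\begin{equation}\label{eq:sandwich}
A/\mu^*\le\liminf R_0^*\le\limsup R_0^{\add}\le A .
\end{equation}
\end{theorem}

Appendix \ref{app:add} contains the proof. For $\ell_\infty$ attacks, the problem defining $A$ is a weighted total variation denoising \cite{rof} of each linear term. Preprocessing the features one at a time, in the spirit of feature squeezing \cite{squeeze}, is therefore asymptotically within $\mu^*$ of any defense in this model.

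\begin{example}[Failure of linear predictors]
Let $\theta_0=p^{-1/2}(1,\dots,1)^\top$, $q=\infty$ and $\delta=1$. By convexity and symmetry, some best linear predictor is a multiple of $\theta_0$. The central limit theorem then gives $R_0^{\lin}\to\ell(1)>0.898$ for every $\nu$.

For the uniform law on $(-\sqrt3,\sqrt3)$, clipping each feature at $\pm0.4\sqrt3$ gives $A\le\Lambda(0.6^{3/2},0.4)<0.673$. So linear predictors lose a factor above $1.33$. If $\nu$ is an equal mixture of two Gaussians concentrating at $\pm1$, a fixed smoothed sign function shows that $A\to0$, and the factor is unbounded.
\end{example}

\section{Conclusions and Future Directions}

In the Gaussian linear model, the most robust predictor is nonlinear, and the largest possible price of linearity is exactly $\mu^*$. Two questions remain open. The first is to describe the Bayes predictor when (\ref{eq:cond}) fails or when the test label is noisy. In those cases we determine its risk only up to $\mu^*$. The second is the minimax excess over the Bayes risk when $\Sigma$ is unknown, where \cite{xing} suggests that unlabeled data will matter.

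\appendix

\section{Proofs in Section \ref{sec:bayes}}\label{app:bayes}

\subsection{The scalar problem}
Fix $\tau>0$ and drop it from subscripts. Define
\[
W(t)=\sum_{j\in\mathbb Z}\phi(t+4j\tau),\qquad V(t)=W(t+2\tau),\qquad \bar r(t)=\frac{2\tau V(t)}{V(t)+W(t)} .
\]

\begin{lemma}\label{lem:shape}
\begin{enumerate}
\item[(i)] $\zeta$ is odd and $L_\tau$-Lipschitz, $r$ is even, and $r(t)+r(t+2\tau)=2\tau$.
\item[(ii)] $r(t)=\max\{\bar r(t),|t|\}\le\tau$ for $|t|\le\tau$. If $\sqrt kK\le1$, then $r=\bar r$.
\item[(iii)] $r>0$, and $r(t+2\tau)\le e^{2\tau^2}r(t)$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Both $S$ and $\zeta$ are odd and change sign under a shift by $2\tau$. This gives the statements about $r$. On $[0,K]$, the derivative $\sn'=\mathrm{cn}\cdot\mathrm{dn}$ is nonnegative and decreasing. So on $[0,\tau]$ the function $\zeta(z)=\min\{S(z),z\}$ is concave and nondecreasing, with slope $L_\tau$ at $0$. The symmetries extend the Lipschitz bound to $\R$.

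(ii) With $u=\pi t/(2\tau)$, Poisson summation gives $W(t)=\frac1{4\tau}\sum_{j\in\mathbb Z}Q^{j^2/4}e^{iju}$. Separating even and odd $j$, we get
\begin{equation}\label{eq:theta}
W+V=\frac{\vartheta_3(u,Q)}{2\tau},\qquad W-V=\frac{\vartheta_2(u,Q)}{2\tau},\qquad \frac{W-V}{W+V}=\sqrt k\,\cd(Kt/\tau,k).
\end{equation}
The last identity is the expression of $\cd$ as a theta quotient \cite[\S22.2]{dlmf}. Since $\cd(z)=\sn(z+K)$, we have $\bar r(t)=\tau-S(t+\tau)$. For $|t|\le\tau$, we have $S(t+\tau)\ge0$ and $\mathrm{dist}(t+\tau,2\tau\mathbb Z)=\tau-|t|$, which gives the formula for $r$. If $\sqrt kK\le1$, concavity gives $S(z)\le z$ on $[0,\tau]$, so $\zeta=S$ and $r=\bar r$.

(iii) Put $t_j=t+4j\tau$. Then
\[
V(t)=\frac12\sum_j\big[\phi(t_j+2\tau)+\phi(t_j-2\tau)\big]=e^{-2\tau^2}\sum_j\phi(t_j)\cosh(2\tau t_j)\ge e^{-2\tau^2}W(t).
\]
By (ii), $e^{-2\tau^2}\le V/W\le r/(2\tau-r)\le1$ on $[-\tau,\tau]$. By (i), every ratio $r(t+2\tau)/r(t)$ is one of these values of $r/(2\tau-r)$ or its reciprocal.
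\end{proof}

The next lemma is the certificate of optimality. Its two remainder terms will give uniqueness and the minimax lower bound.

\begin{lemma}\label{lem:cover}
There is a continuous function $\omega_\tau:\R\to(0,\infty)$ with the following property. Let $s_+,s_-:\R\to(-\infty,\infty]$ be measurable and satisfy
\begin{equation}\label{eq:cover}
s_+(t)+s_-(t')\ge t'-t\qquad\text{whenever }0\le t'-t\le2\tau .
\end{equation}
Put $s=\max\{s_+,s_-\}$. If $\E s(Z)^2<\infty$, then
\[
\E s(Z)^2\ge\rho(\tau)+\E\big(s(Z)-r(Z)\big)^2+2\,\E\big[\omega_\tau(Z)\,|s_+(Z)-s_-(Z)|\big].
\]
\end{lemma}

\begin{proof}
Let $m=r\phi$, which is even and positive. Lemma \ref{lem:shape}(iii) gives $m(t+2\tau)\le e^{-2\tau t}m(t)$. Hence the alternating series
\[
\lambda(z)=\sum_{j\ge0}(-1)^j\,m\big(|z|+(2j+1)\tau\big)
\]
has strictly decreasing terms, and it defines a positive continuous function. Put
\[
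\lambda_0(t)=m(t)-\lambda(t-\tau)-\lambda(t+\tau).
\]
For $|t|\ge\tau$ the two series telescope, and $\lambda_0(t)=0$. For $|t|\le\tau$,
\[
\lambda_0(t)=\sum_{j\in\mathbb Z}(-1)^jm(t+2j\tau)=rW-(2\tau-r)V=(W+V)(r-\bar r).
\]
By Lemma \ref{lem:shape}(ii), $\lambda_0$ is even and nonnegative, and $r(t)=|t|$ wherever $\lambda_0(t)>0$. Since also $r(z-\tau)+r(z+\tau)=2\tau$, we obtain
\[
\int m\,(s-r)=\int_\R\lambda(z)\big[s(z-\tau)+s(z+\tau)-2\tau\big]dz+\int_0^\tau\lambda_0(t)\big[s(-t)+s(t)-2t\big]dt .
\]
All integrals converge, because $m$ has been split into three nonnegative parts. By (\ref{eq:cover}), the second bracket is nonnegative. The first is almost everywhere at least
\[
(s-s_+)(z-\tau)+(s-s_-)(z+\tau).
\]
Set $\omega_\tau(t)=\min\{\lambda(t-\tau),\lambda(t+\tau)\}/\phi(t)$. Since $(s-s_+)+(s-s_-)=|s_+-s_-|$, we get
\[
\int m\,(s-r)\ge\E\big[\omega_\tau(Z)|s_+(Z)-s_-(Z)|\big].
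\]
The identity $\E s^2=\E r^2+\E(s-r)^2+2\int m(s-r)$ finishes the proof.
\end{proof}

\subsection{Restriction to a line}

\begin{lemma}\label{lem:line}
Let $\bz\sim N(\mathbf0,\I_d)$ and $\psi_0\in\R^d$, and let $\C\subset\R^d$ be closed, convex and symmetric. For a predictor $F$, put
\[
U(\bz)=\sup_{b\in\C}F(\bz+b),\qquad D(\bz)=\inf_{b\in\C}F(\bz+b),\qquad s_F(\bz)=\sup_{b\in\C}|F(\bz+b)-\psi_0^\top\bz| .
\]
Let $b\in\C$ satisfy $\psi_0^\top b>0$, and put $\tau=\|b\|$, $a=\psi_0^\top b/\tau$ and $T=b^\top\bz/\tau$. If $\E s_F^2<\infty$, then
\[
\E s_F^2\ge a^2\rho(\tau)+\E\big(s_F-a\,r_\tau(T)\big)^2+2a\,\E\big[\omega_\tau(T)\,|U+D-2\psi_0^\top\bz|\big].
\]
In particular, $\E s_F^2\ge(\psi_0^\top b/\|b\|)^2\rho(\|b\|)$ for every $F$ and every nonzero $b\in\C$.
\end{lemma}

\begin{proof}
Write $\bz=\bz_\perp+Tb/\tau$, where $T\sim N(0,1)$ is independent of $\bz_\perp$. Fix $\bz_\perp$, put $\bz_t=\bz_\perp+tb/\tau$, and define
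\[
s_+(t)=\frac{U(\bz_t)-\psi_0^\top\bz_t}{a},\qquad s_-(t)=\frac{\psi_0^\top\bz_t-D(\bz_t)}{a}.
\]
If $0\le t'-t\le2\tau$, the midpoint of $\bz_t$ and $\bz_{t'}$ differs from each of them by an element of $\C$. So $U(\bz_t)\ge D(\bz_{t'})$, which is (\ref{eq:cover}). Apply Lemma \ref{lem:cover}, multiply by $a^2$, and integrate over $\bz_\perp$. The last claim follows by replacing $b$ with $-b$ if necessary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bayes}]
Apply Lemma \ref{lem:line} with $\bz=\Sigma^{-1/2}\x$, $\psi_0=\Sigma^{1/2}\theta_0$, $\C=\Sigma^{-1/2}\B$ and $b=\Sigma^{-1/2}\bv$. Then $T=\bw^\top\x$, and $R_0^*\ge a^2\rho(\tau)$.

Assume (\ref{eq:cond}). Since $\bw^\top\bv=\tau$ and $\theta_0^\top\bv=a\tau$, every $\bu\in\B$ satisfies
\begin{align*}
f^*(\x+\bu)-\theta_0^\top\x&=\theta_0^\top\bu-a\zeta(T+\bw^\top\bu)\\
&\le\theta_0^\top\bu+aL_\tau|\bw^\top(\bv-\bu)|-a\zeta(T+\tau)\ \le\ a\,r(T).
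\end{align*}
As $f^*$ is odd and $r$ is even, the same quantity is at least $-a\,r(T)$. Hence $R_0(f^*)\le a^2\rho(\tau)$.

Let $f$ be any minimizer. By Lemma \ref{lem:line}, its worst-case error equals $a\,r(\bw^\top\x)$ almost everywhere. A point $\x$ can be reached from both $\x+\bv$ and $\x-\bv$. So for almost every $\x$,
\[
\theta_0^\top\x+a\tau-a\,r(T+\tau)\le f(\x)\le\theta_0^\top\x-a\tau+a\,r(T-\tau).
\]
Both bounds equal $f^*(\x)$.
\end{proof}

\section{Proofs in Section \ref{sec:lower}}\label{app:main}

\subsection{Theorem \ref{thm:main}}
We use Sion's theorem \cite{sion} in the following form. Let $\mathcal D$ be a compact convex set and $\C$ a convex set in topological vector spaces. Let $G:\mathcal D\times\C\to\R$ be lower semicontinuous and quasiconvex in its first argument, and upper semicontinuous and quasiconcave in its second. Then $\min_{\mathcal D}\sup_{\C}G=\sup_{\C}\min_{\mathcal D}G$.

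\begin{lemma}\label{lem:hardest}
Let $\mathcal H$ be a real Hilbert space and $\psi_0\in\mathcal H$. Let $\C\subset\mathcal H$ be convex and symmetric, with a nonzero element. Put $h_\C(\psi)=\sup_{b\in\C}\langle\psi,b\rangle\in[0,\infty]$. Then
\[
\inf_{\psi\in\mathcal H}\Lambda\big(\|\psi-\psi_0\|,h_\C(\psi)\big)\le\mu^*\sup_{b\in\C\setminus\{0\}}\frac{\langle\psi_0,b\rangle^2}{\|b\|^2}\,\rho(\|b\|).
\]
\end{lemma}

\begin{proof}
Let $\mathcal D=\{\psi:\|\psi-\psi_0\|\le\|\psi_0\|\}$ with the weak topology, and let
\[
G(\psi,b)=\Lambda\big(\|\psi-\psi_0\|,\langle\psi,b\rangle_+\big).
\]
The function $\Lambda$ is convex and nondecreasing in each argument. So $G$ is convex and norm continuous in $\psi$, and hence weakly lower semicontinuous. In $b$ it is a continuous monotone function of a linear form, and hence quasiconcave. By Sion's theorem, the left side of the claim is at most $\sup_b\min_{\psi\in\mathcal D}G(\psi,b)$.

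For $b=0$ the minimum is zero. Otherwise put $\tau=\|b\|$ and $a=\langle\psi_0,b\rangle/\tau$. For $c\in[0,1]$, the point $\psi=\psi_0-(1-c)ab/\tau$ lies in $\mathcal D$, and $G(\psi,b)\le a^2\Lambda(1-c,c\tau)$. The minimum is therefore at most $a^2\ell(\tau)\le\mu^*a^2\rho(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Upper bound.} We treat the label noise as one more covariate, which the attacker may move without limit. Let $\bz=(\bz',z_{p+1})\sim N(\mathbf0,\I_{p+1})$, with $\x=\Sigma^{1/2}\bz'$ and $\epsilon=\sigma z_{p+1}$. Put
\[
\psi_0=(\Sigma^{1/2}\theta_0,\sigma),\qquad \C=(\Sigma^{-1/2}\B)\times\R .
\]
Then $y=\psi_0^\top\bz$. For $F(\bz)=f(\Sigma^{1/2}\bz')$ we have $R(f)=\E s_F^2$. By Lemma \ref{lem:line}, the supremum in Lemma \ref{lem:hardest} is at most $R^*$.

On the other hand, $h_\C(\psi)$ is finite only when $\psi=(\Sigma^{1/2}\theta,0)$ for some $\theta$. In that case $\Lambda(\|\psi-\psi_0\|,h_\C(\psi))$ equals (\ref{eq:linrisk}). So the infimum in Lemma \ref{lem:hardest} is $R^{\lin}$, and $R^{\lin}\le\mu^*R^*$.

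\emph{Sharpness.} In Example \ref{ex:l2}, projecting $\theta$ onto the segment $[\mathbf0,\theta_0]$ increases neither argument in (\ref{eq:linrisk}). Hence $R_0^{\lin}=\|\theta_0\|^2\ell(\delta)$, while $R_0^*=\|\theta_0\|^2\rho(\delta)$. Choose $\delta$ to attain $\mu^*$, as Proposition \ref{prop:const} allows.

\emph{Strict inequality.} Let $\theta^*$ minimize (\ref{eq:linrisk}).

\emph{Case 1: $\theta^*=\theta_0$.} Then $\sigma=0$, since otherwise $c\mapsto R(c\theta_0)$ has positive derivative at $c=1$. Put $a=\|\theta_0\|_\Sigma$ and $\tau=h(\theta_0)/a$, so that $R^{\lin}=a^2\tau^2$. The attack moves the standard normal variable $\theta_0^\top\x/a$ by at most $\tau$. By the scalar case of Theorem \ref{thm:bayes}, the predictor $\theta_0^\top\x-a\zeta_\tau(\theta_0^\top\x/a)$ has risk at most $a^2\rho(\tau)$. Since $r_\tau$ is not constant, Lemma \ref{lem:cover} with $s_\pm\equiv\tau$ gives $\rho(\tau)<\tau^2$.

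\emph{Case 2: $\Delta=\theta^*-\theta_0\ne\mathbf0$.} Put $T=\Delta^\top\x$, $e=T-\epsilon$, $H=h(\theta^*)$ and $H'=h(\Delta)$. For $M>H'$ and $\eta\ge0$, consider
\[
f_\eta(\x)=\theta^{*\top}\x-\eta\,\mathbf1\{\Delta^\top\x>M\}.
\]
Its worst-case absolute error is at most
\[
s_\eta=\max\big\{e+H-\eta\mathbf1\{T>M+H'\},\ -e+H+\eta\mathbf1\{T>M-H'\}\big\},
\]
and $\E s_0^2=R^{\lin}$. Since $e\ne0$ almost surely, dominated convergence shows that the right derivative of $\E s_\eta^2$ at $\eta=0$ is
\[
2\,\E\big[(|e|+H)\mathbf1\{e<0,\ T>M-H'\}\big]-2\,\E\big[(|e|+H)\mathbf1\{e>0,\ T>M+H'\}\big].
\]
If $\sigma=0$, the first event is empty and the derivative is negative. If $\sigma>0$, the first event forces both $T$ and $\epsilon$ above $M-H'$. The first expectation is then at most
\[
\exp\Big(-\frac{M^2}{2\|\Delta\|_\Sigma^2}-\frac{M^2}{2\sigma^2}+O(M)\Big).
\]
The second event contains $\{T>M+H',\ \epsilon<0\}$, so the second expectation is at least $\exp(-M^2/(2\|\Delta\|_\Sigma^2)-O(M))$. The derivative is therefore negative for large $M$, and $R(f_\eta)<R^{\lin}$ for small $\eta>0$.
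\end{proof}

\subsection{Proposition \ref{prop:const}}
\begin{proof}
Fold $\E r(Z)^2$ onto $[-\tau,\tau]$ and complete the square:
\[
\rho(\tau)=\int_{-\tau}^\tau\big[r^2W+(2\tau-r)^2V\big]=\int_{-\tau}^\tau\Big[\frac{4\tau^2WV}{W+V}+(W+V)(r-\bar r)^2\Big].
\]
The second term is nonnegative, and it vanishes when $\sqrt kK\le1$. Since $\int_{-\tau}^\tau(W+V)=1$, the first term integrates to $\tau^2(1-\Gamma)$, where by (\ref{eq:theta})
\[
\Gamma=\int_{-\tau}^\tau\frac{(W-V)^2}{W+V}=\frac{\sqrt k}\pi\int_{-\pi/2}^{\pi/2}\vartheta_2(u,Q)\,\cd(2Ku/\pi,k)\,du .
\]
Insert the Fourier series \cite[\S20.2 and \S22.11]{dlmf}
\begin{align*}
\vartheta_2(u,Q)&=2\sum_{j\ge0}Q^{(j+1/2)^2}\cos((2j+1)u),\\
\cd(2Ku/\pi,k)&=\frac{2\pi}{kK}\sum_{j\ge0}\frac{(-1)^jQ^{j+1/2}}{1-Q^{2j+1}}\cos((2j+1)u).
\end{align*}
Orthogonality and $\sqrt kK=\frac\pi2\vartheta_2(0,Q)\vartheta_3(0,Q)$ give the stated series.

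\emph{Lower bound on $\mu^*$.} At $\tau=1$ we have $Q=0.007191\ldots$ and $\sqrt kK<0.93$. The series gives $\Gamma(1)>0.1684$, so $\rho(1)<0.8316$. Since $\ell(1)=(1+c_0)/2>0.8989$, we get $\mu^*>1.080$.

\emph{Upper bound on $\mu^*$.} For $\tau\ge1/c_0$, the function $\ell$ is constant and $\rho$ is nondecreasing. So it suffices to consider $\tau\le1/c_0$, where $Q\le e^{-\pi}$. Keep the first term of the alternating series, and use $\vartheta_2(0,Q)\ge2Q^{1/4}$ and $\vartheta_3(0,Q)\ge1+2Q$. This gives
\[
\Gamma(\tau)\le\frac{2\sqrt Q}{(1-Q)(1+2Q)}\le2\sqrt Q\,(1-0.85Q).
\]
With $u=\pi^2/(4\tau^2)\ge\pi/2$, it follows that
\[
\rho(\tau)/\tau^2\ge F_1(\tau):=1-2e^{-u}+1.7e^{-3u}.
\]
In this range $F_1$ is decreasing in $\tau$ and lies in $(0,1)$. On $(0,c_0]$ we thus have $\rho/\ell\ge F_1(c_0)$. On $[c_0,1/c_0]$ we have $\rho/\ell\ge F:=F_1F_2$, where
\[
F_2(\tau)=1+\frac{(\tau-c_0)^2}{1-c_0^2}\in[1,\pi/2].
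\]
Differentiation in $\tau$ gives
\[
F_1''=-\frac2{\tau^2}e^{-u}(4u^2-6u)+1.7\cdot\frac4{\pi^2}e^{-3u}(36u^3-18u^2)\le0.6 .
\]
Indeed, the first term is negative for $u\ge\pi/2$, and the second is largest at $u=\pi/2$. Since $F_1'F_2'\le0$, we get $F''\le0.6\,\pi/2+2/(1-c_0^2)<6.5$. The following values of $F$ are rounded down.
\begin{center}\small
\begin{tabular}{l|llllllllll}
$\tau$&$c_0$&0.85&0.90&0.95&1.00&1.05&1.10&1.15&1.20&$1/c_0$\\\hline
$F$&.9585&.9412&.9310&.9259&.9248&.9266&.9302&.9344&.9384&.9417
\end{tabular}
\end{center}
Consecutive nodes are less than $0.054$ apart. Between them, $F$ lies at most $6.5\cdot0.054^2/8<0.0024$ below its chord. Hence $\rho/\ell>0.9224$ everywhere, and $\mu^*<1.085$.

Finally, $\ell/\rho$ is continuous, tends to $1$ as $\tau\to0$, and is nonincreasing for $\tau\ge1/c_0$. Its supremum is therefore attained.
\end{proof}

\section{Proofs in Section \ref{sec:est}}\label{app:est}

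For every $f$, Minkowski's inequality gives
\begin{equation}\label{eq:lip}
\sqrt{R_0(f;\theta)}\le\sqrt{R_0(f;\theta')}+\|\theta-\theta'\|_\Sigma .
\end{equation}
This does not use Gaussianity.

\begin{proof}[Proof of Corollary \ref{cor:two}]
Replacing $\Sigma$ by $\widehat\Sigma$ changes $\Lambda(\|\theta-\widehat\theta_0\|_\Sigma,h(\theta))^{1/2}$ by a factor between $1/\kappa$ and $\kappa$. So if $\theta^*$ attains $R_0^{\lin}$, then $R_0(\widehat\theta;\widehat\theta_0)^{1/2}\le\kappa^2R_0(\theta^*;\widehat\theta_0)^{1/2}$. Apply (\ref{eq:lip}) on both sides, and then Theorem \ref{thm:main}. (If $h(\theta_0)=0$, then $R_0^{\lin}=0$ and that theorem is not needed.)
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\emph{Upper bound.} Projecting $\widehat\theta_0$ onto the ball of radius $a_2$ does not increase $e=\|\widehat\theta_0-\theta_0\|$, and it ensures $e\le2a_2$. By (\ref{eq:lip}) and $\rho\le1$,
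\[
\sqrt{R_0(f_{\widehat\theta_0};\theta_0)}\le\|\widehat\theta_0\|\sqrt{\rho(\delta)}+e\le\|\theta_0\|\sqrt{\rho(\delta)}+2e .
\]
So the excess risk is at most $4a_2e+4e^2\le12a_2e$.

\emph{Lower bound.} Let $f$ have finite risk, and let $C_f=(U+D)/2$ be the center of its range of predictions under attack, as in \cite{zheng}. This function does not depend on $\theta$. Lemma \ref{lem:line} with $b=\delta\theta/\|\theta\|$ gives
\[
\mathcal E(f,\theta)\ge4\|\theta\|\,\E\big[\omega_\delta(\theta^\top\x/\|\theta\|)\,|C_f(\x)-\theta^\top\x|\big].
\]
For $\theta,\theta'\in\Theta$, consider the event
\[
|\theta^\top\x|\le2\|\theta\|,\qquad|\theta'^\top\x|\le2\|\theta'\|,\qquad|(\theta-\theta')^\top\x|\ge\tfrac12\|\theta-\theta'\| .
\]
Its probability is at least $\mathbb P(|Z|\ge\frac12)-2\mathbb P(|Z|>2)>\frac12$. Put $c_\delta=\frac12\min_{|t|\le2}\omega_\delta(t)>0$. Adding the bounds for $\theta$ and $\theta'$, and using the triangle inequality on this event, we obtain
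\begin{equation}\label{eq:sep}
\mathcal E(f,\theta)+\mathcal E(f,\theta')\ge2c_\delta a_1\|\theta-\theta'\| .
\end{equation}
Given a learned predictor $\widehat f$ and $\eta>0$, choose $\widetilde\theta\in\Theta$ with $\mathcal E(\widehat f,\widetilde\theta)\le\inf_{\theta\in\Theta}\mathcal E(\widehat f,\theta)+\eta$. By (\ref{eq:lip}), the choice can be made measurably from a countable dense subset of $\Theta$. Then (\ref{eq:sep}) gives
\[
c_\delta a_1\|\widetilde\theta-\theta_0\|\le\mathcal E(\widehat f,\theta_0)+\eta/2 .
\]
Take expectations and the supremum over $\theta_0$, and let $\eta\to0$.
\end{proof}

\section{Proofs in Section \ref{sec:nongauss}}\label{app:add}

\begin{proof}[Proof of Theorem \ref{thm:add}]
\emph{Step 1: reduction to finitely many coefficient values.} By (\ref{eq:lip}), both $\sqrt{R_0^*}$ and $\sqrt{R_0^{\add}}$ are $1$-Lipschitz in $\theta_0$, and both are at most $\|\theta_0\|=O(1)$. Rounding the $\beta_i$ to a grid of mesh $\eta$ moves $\theta_0$ by at most $\eta$. Every subsequence has a further subsequence along which the frequencies of the grid values converge. Values of limiting frequency zero can be reassigned at cost $o(1)$. So (\ref{eq:add}) follows from (\ref{eq:sandwich}) on letting $\eta\to0$.

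\emph{Step 2: upper bound.} Let $\psi$ be admissible in the definition of $A$, extended by constants beyond $I$. Put $f(\x)=p^{-1/2}\sum_i\psi(\beta_i,x_i)$. Since $q\ge2$, each $\bv\in\B$ has $\|\bv\|\le\delta$. Taylor's formula and H\"older's inequality give
\[
\sup_{\bv\in\B}|f(\x+\bv)-f(\x)|\le\delta\Big(\frac1p\sum_i|\psi'(\beta_i,x_i)|^{q'}\Big)^{1/q'}+O(p^{-1/2}).
\]
The right side is bounded and converges in probability to $\delta\|\psi'\|_{L^{q'}}$. The variable $f(\x)-\theta_0^\top\x$ converges in law, together with its second moment, to $\|\psi-\beta X\|_{L^2}Z$. Hence $\limsup R_0^{\add}\le A$.

\emph{Step 3: a hardest direction.} Let $\mathcal H$ be the Hilbert space of square integrable functions of $(\beta,X)$ with mean zero given $\beta$, and let $\psi_0=\beta X$. For $\xi$ with each $\xi(\beta,\cdot)\in C_c^\infty(I)$, put $b_\xi=-(\xi\nu)'/\nu\in\mathcal H$. Integration by parts gives $\langle\psi,b_\xi\rangle=\E[\psi'\xi]$ for smooth $\psi$. Let
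\[
\C=\{b_\xi:\|\xi\|_{L^q}<\delta\}.
\]
Suppose $h_\C(\psi)<\infty$. By the Riesz representation theorems, the distributional derivative $\psi'$ lies in $L^{q'}$ and $h_\C(\psi)=\delta\|\psi'\|_{L^{q'}}$. For $q=\infty$ this means that $\psi'$ is a measure, and its norm is the $\nu$-weighted total variation, averaged over $\beta$.

We approximate such a $\psi$ by admissible functions. Truncate its values at a large level, and then extend it by constants outside a large compact subinterval of $I$. These operations change $\psi$ arbitrarily little in $L^2$ and do not increase $|\psi'|$. Next mollify and subtract the conditional mean. Since $\nu$ is continuous and positive on compact subsets of $I$, the norm of the derivative increases by at most $o(1)$ as the bandwidth shrinks.

It follows that $A\le\inf_{\psi\in\mathcal H}\Lambda(\|\psi-\psi_0\|,h_\C(\psi))$. By Lemma \ref{lem:hardest}, it remains to prove
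\begin{equation}\label{eq:goal}
\liminf R_0^*\ge a^2\rho(\tau),\qquad \tau=\|b_\xi\|,\quad a=\langle\psi_0,b_\xi\rangle/\tau,
\end{equation}
for each fixed nonzero $b_\xi\in\C$. By symmetry we may assume $a>0$.

\emph{Step 4: a flow that acts like a Gaussian shift.} This step is a form of Le Cam's local asymptotic normality. Put $\chi=\xi/\tau$ and $b=b_\xi/\tau$. Let $\Phi_t$ be the flow on $I^p$ of the vector field $p^{-1/2}(\chi(\beta_i,x_i))_{i\le p}$. With $P(\x)=\prod_i\nu(x_i)$, define
\[
T(\x)=p^{-1/2}\sum_ib(\beta_i,x_i),\qquad J_t(\x)=\frac{P(\Phi_t\x)\det \nabla\Phi_t(\x)}{P(\x)} .
\]
Then $T=T(\x)$ converges in law to $Z$. Liouville's formula gives $\frac d{dt}\log J_t(\x)=-T(\Phi_t\x)$.

Fix $M>0$. For $|t|\le M$, each coordinate moves by $O(p^{-1/2})$. For smooth $\psi\in\mathcal H$, the function $\psi'\chi$ is Lipschitz. So, uniformly in $|t|\le M$,
\[
\frac d{dt}\,p^{-1/2}\sum_i\psi\big(\beta_i,(\Phi_t\x)_i\big)=\frac1p\sum_i(\psi'\chi)(\beta_i,x_i)+O(p^{-1/2})=\langle\psi,b\rangle+o_P(1).
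\]
Taking $\psi=b$ and $\psi=\psi_0$ gives, uniformly in $|t|\le M$,
\begin{gather*}
T(\Phi_t\x)=T+t+o_P(1),\qquad \theta_0^\top\Phi_t\x=\theta_0^\top\x+at+o_P(1),\\
\log J_t(\x)=-tT-t^2/2+o_P(1).
\end{gather*}
In the same way, $\|\frac d{dt}\Phi_t\x\|_q\le p^{1/q-1/2}(\|\chi\|_{L^q}+o_P(1))$, and $\tau\|\chi\|_{L^q}<\delta$.

Fix $\eta>0$. Let $\mathcal G$ be the event that $|T|\le M/2$ and that, for all $t,t'\in[-M,M]$,
\begin{enumerate}
\item[(a)] $\Phi_t\x-\Phi_{t'}\x\in\B$ whenever $|t-t'|\le\tau$;
\item[(b)] $|\theta_0^\top\Phi_t\x-\theta_0^\top\x-at|\le\eta$;
\item[(c)] $\phi\big(T(\Phi_t\x)-t\big)J_t(\x)\ge e^{-\eta}\phi(T+t)$.
\end{enumerate}
The estimates above show that $\mathbb P(\mathcal G)\to\mathbb P(|Z|\le M/2)$. The event does not depend on any predictor.

\emph{Step 5: averaging along the flow.} Let $f$ be any predictor, and put $s_f(\x)=\sup_{\bv\in\B}|f(\x+\bv)-\theta_0^\top\x|$. Insert $1=\int\phi(T(\x)-t)\,dt$, and for each $t$ change variables by $\Phi_t$. With (c), this gives
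\begin{align}
R_0(f)&=\int_\R\E\Big[s_f(\Phi_t\x)^2\,\phi\big(T(\Phi_t\x)-t\big)J_t(\x)\Big]dt\nonumber\\
&\ge e^{-\eta}\,\E\Big[\mathbf1_{\mathcal G}\int_{-M}^Ms_f(\Phi_t\x)^2\phi(T+t)\,dt\Big].\label{eq:avg}
\end{align}
Fix $\x\in\mathcal G$, and let $t,t'\in[-M,M]$ with $|t-t'|\le2\tau$. By (a), the attacker can move both $\Phi_t\x$ and $\Phi_{t'}\x$ to $\Phi_{(t+t')/2}\x$. By (b),
\[
s_f(\Phi_t\x)+s_f(\Phi_{t'}\x)\ge a|t-t'|-2\eta .
\]
Define $s(u)=(s_f(\Phi_{u-T}\x)+\eta)/a$ for $|u-T|\le M$, and $s(u)=2\tau$ otherwise. Then $s_+=s_-=s$ satisfies (\ref{eq:cover}), so $\int s^2\phi\ge\rho(\tau)$ by Lemma \ref{lem:cover}. Since $|T|\le M/2$, Minkowski's inequality yields
\[
\Big(\int_{-M}^Ms_f(\Phi_t\x)^2\phi(T+t)\,dt\Big)^{1/2}\ge a\sqrt{\rho(\tau)}-\eta-2a\tau\sqrt{\mathbb P(|Z|>M/2)} .
\]
Substitute this into (\ref{eq:avg}). The resulting bound is uniform in $f$. Letting $p\to\infty$, then $\eta\to0$, and then $M\to\infty$ proves (\ref{eq:goal}).
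\end{proof}

\end{document}
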